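# Fictitious play with minimal exploration reaches a pure equilibrium in potential games with unknown noisy rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fictitious play in games whose rewards must be estimated from noisy observations. Chapman, Leslie, Rogers and Jennings showed that its *Q*-learning version approaches the set of possibly mixed Nash equilibria of a potential game when agents explore at rate $t^{-1/J}$, where $J$ is the size of the largest interacting group. We first find the exact exploration exponent of their algorithm under the usual empirical frequencies: it is $1/(J-1)$. We then show that any positive amount of inertia makes the process converge almost surely to a single strict pure equilibrium in every regular potential game, even though beliefs have vanishing step sizes. A self-tuning perturbation extends convergence to a pure equilibrium to every potential game. The number of rounds spent away from the limit can be made to grow more slowly than any prescribed function tending to infinity, and no learning rule can keep it bounded.

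**Key words.** Learning in games, fictitious play, potential games, exploration.

**AMS subject classifications.** 91A26, 91A10, 68T05

## 1. Introduction

Many distributed optimisation problems can be posed as potential games. Each agent controls one variable, and the pure Nash equilibria are the configurations that no single agent can improve. When rewards are unknown before deployment, the agents must estimate them while they search for such a configuration.

Chapman et al. [2011] combined fictitious play (FP) with *Q*-learning and ε-greedy exploration for this purpose. Their Theorem 5.2 and Corollary 5.3 show that beliefs approach a connected set of Nash equilibria if agent $i$ explores with probability of order $t^{-1/J_i}$. Here $J_i$ is the size of the largest interacting group containing $i$.

This guarantee has two weaknesses. First, the limit set may consist of mixed equilibria, so it need not identify a configuration at all. Second, exploration takes up order $T^{1-1/J_i}$ of the first $T$ rounds, which is nearly linear when groups are large. We remove both weaknesses. Our main results are:

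1. For the unmodified algorithm with the usual empirical frequencies, exploration at rate $t^{-1/(J_i-1)}$ suffices. Every larger exponent fails on an open set of games containing an identical-interest game (Theorems 5.2 and 5.3). For pairwise interactions, exploration falls from order $\sqrt T$ rounds to order $\log T$.
2. If agents sometimes repeat their last action, the process converges almost surely to one strict pure equilibrium in every regular potential game (Theorem 6.4). To our knowledge, for three or more agents this is new even when rewards are known.
3. With a self-tuning private perturbation, the process converges almost surely to one exact pure equilibrium in *every* potential game (Theorem 6.7). For any $f(T)\to\infty$, exploration can be chosen so that only $o(f(T))$ of the first $T$ rounds are played elsewhere (Corollary 6.8). This is best possible for any learning rule (Proposition 6.9).

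Section 2 discusses earlier work and Section 3 defines the process. Section 4 treats the reward estimates. Section 5 proves the first result, Section 6 proves the other two, and Section 7 concludes.

## 2. Related work

Joint action learning goes back to Claus and Boutilier [1998]. The journal version of the work we build on [Chapman et al., 2013] treats adaptive play, better-reply processes and regret matching. Later model-free forms of FP [Sayin et al., 2022; Kara and Başar, 2025] explore at a constant rate and obtain approximate equilibria.

The closest result on pure limits is that of Swenson et al. [2018b]. They prove that *continuous-time* best-response dynamics with *known* rewards reach a pure equilibrium of a regular potential game from almost every initial condition. We use their observation that, near a mixed equilibrium, the potential is quadratic while its rate of growth is linear. Their volume argument does not control a discrete, perturbed process, because trajectories can reach a mixed equilibrium in finite time and rest there. Standard non-convergence theorems [Pemantle, 1990] need a smooth vector field. For smooth FP in two-action games, Swenson and Poor [2019] obtain convergence to a neighbourhood of a pure equilibrium.

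With known rewards and suitable no-tie assumptions, inertia is known to give pure limits when memory fades at a constant rate [Young, 2004; Swenson et al., 2018a]. It also does so for joint strategy FP [Marden et al., 2009], which coincides with FP for two agents. From these works we borrow the device of freezing play and releasing one agent at a time. Here a bounded freeze barely moves the beliefs, so we apply the device to a magnified linearisation of the game.

Other algorithms use only an agent's own rewards. Exponential weights with decreasing exploration converges almost surely in generic potential games [Héliou et al., 2017], and there are finite-time guarantees for approximate equilibria [Song et al., 2021; Dong et al., 2024]. Our agents also observe their neighbours' actions, and our guarantees are exact but asymptotic. FP can be exponentially slow or worse even with known rewards [Panageas et al., 2023; Anagnostides et al., 2026].

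Several smaller ingredients are adapted from elsewhere. Exploration driven by visit counts appears in Singh et al. [2000], and arbitrarily slow almost sure regret for one agent in Cowan and Katehakis [2020]. Generic regularity is due to Harsanyi [1973] and, for potential games, Swenson et al. [2020]. Fixed random action bonuses are used for regret matching in [arXiv:2612.30801]. Our rule for shrinking bonuses is a test with finitely many errors, in the spirit of Cover [1973].

## 3. Background

### 3.1. Potential games and regular equilibria

Agents $i\in N=\{1,\dots,n\}$ have finite action sets $A_i$ and rewards $r_i$ on $A=\prod_iA_i$, extended multilinearly to mixed profiles. We identify actions with unit vectors, so that profiles lie in $\prod_i\mathbb R^{A_i}$. Write $v(x)=(r_i(a_i,x_{-i}))_{i,a_i}$. A function $P$ is a *potential* if each $r_i-P$ is independent of $a_i$.

Let a profile $x$ have support $S=\prod_iS_i$. Let $Y$ be the space of vectors whose $i$th block is supported on $S_i$ and sums to zero, and let $\Pi$ be the orthogonal projection onto $Y$. In a potential game $\Pi v=\Pi\nabla P$, so the derivative $H:Y\to Y$ of $\Pi v$ at $x$ is symmetric. By multilinearity,

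$$\langle y,Hy\rangle=0\quad\text{if } y \text{ has only one nonzero block.}\tag{3.1}$$

DEFINITION 3.1. *A Nash equilibrium $x$ is* regular *if every pure best response of each agent $i$ lies in $S_i$ and $H$ is invertible. A potential game is* regular *if all its equilibria are.*

For a pure equilibrium $Y=\{0\}$, and regular means strict. Any equilibrium close to a regular one has the same support and solves $\Pi v=0$, so it coincides with it. Hence a regular game has finitely many equilibria.

### 3.2. Compact representations and noisy rewards

Agent $i$ owns a finite nonempty set $\Gamma_i$ of *tables*. Table $\gamma\in\Gamma_i$ has a *scope* $N_\gamma\ni i$ and *entries* $b\in\prod_{j\in N_\gamma}A_j$, and

$$r_i(a)=\sum_{\gamma\in\Gamma_i}r_\gamma(a_\gamma).$$

This covers the three representations of Chapman et al. [2011]. In standard normal form each agent has one table with scope $N$. In graphical form she has one table, whose scope is herself and her neighbours. In hypergraphical form she has one table for each of her local games. Let $J_i$ be the size of the largest scope containing $i$.

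In round $t$, the owner of $\gamma$ observes $a^t_\gamma$ and $R^t_\gamma=r_\gamma(a^t_\gamma)+e^t_\gamma$. Let $\mathcal F_t$ be generated by all randomness before round $t$. Given $\mathcal F_t$ and the agents' randomisations in round $t$, the noise $e^t_\gamma$ has mean zero and uniformly bounded variance.

### 3.3. Problem definition

Fix $c_\alpha,c_\lambda\ge0$ and $\rho_\alpha,\rho_\lambda\in(1/2,1]$, and put

$$\alpha_t=(c_\alpha+t)^{-\rho_\alpha},\qquad\lambda_k=(c_\lambda+k)^{-\rho_\lambda},\qquad\tau_T=\sum_{t\le T}\alpha_t.$$

The usual empirical frequencies correspond to $\rho_\alpha=1$. Let $\#^t_\gamma(b)$ count the visits to entry $b$ in rounds $1,\dots,t$. From arbitrary $a^0,\sigma^1,Q^1$, beliefs and estimates follow

$$\sigma^{t+1}=\sigma^t+\alpha_t(a^t-\sigma^t),$$

$$Q^{t+1}_\gamma(b)=Q^t_\gamma(b)+\lambda_{\#^t_\gamma(b)}\big(R^t_\gamma-Q^t_\gamma(b)\big)\quad\text{for }b=a^t_\gamma,$$

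with the other entries unchanged.

Decisions use tables $U^t$. With *immediate refreshes*, $U=Q$. With *dyadic refreshes*, $U^1=Q^1$, and an entry is copied from $Q$ to $U$ only when its visit count reaches a power of two. Agent $i$'s *scores* are

$$\hat v^t_i(a_i)=\sum_{\gamma\in\Gamma_i}\ \sum_{b:\,b_i=a_i}w^t_\gamma(b)U^t_\gamma(b),\qquad w^t_\gamma(b)=\prod_{j\in N_\gamma\setminus\{i\}}\sigma^t_j(b_j).$$

Her *greedy* actions are those with the highest score.

DEFINITION 3.2. *In round $t$ the agents act independently given $\mathcal F_t$. Agent $i$ tosses a fresh coin showing* stay *with probability $p_i\in[0,1)$ and* revise *otherwise. Independently, she* explores *with an $\mathcal F_t$-measurable probability $\varepsilon^t_i\le1/2$.*

- *If she explores, she picks a non-greedy action uniformly (any action, if all are greedy).*
- *Otherwise she repeats $a^{t-1}_i$ on stay, and picks a greedy action uniformly on revise.*

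We call $p_i$ her *inertia*. The *unmodified algorithm* of Chapman et al. has all $p_i=0$ and $U=Q$. The conditional law $\pi^t_i$ of $a^t_i$ satisfies

$$\pi^t_i(a_i)\ge c_0\varepsilon^t_i\quad\text{for all }a_i,\qquad c_0=\min_j\frac{1-p_j}{|A_j|}.\tag{3.2}$$

We ask how little exploration is needed, and whether play settles on a pure equilibrium.

## 4. Convergence of reward estimates

The analysis of play will use only the following properties of a sample path.

- **(A1)** $\varepsilon^t_i\to0$ for every $i$.
- **(A2)** $U^t$ is bounded, and $w^t_\gamma(b)\big(U^t_\gamma(b)-r_\gamma(b)\big)\to0$ for every entry.
- **(A3)** $\sum_{t\le T}|U^{t+1}-U^t|=o(\tau_T)$.

Property (A2) implies $\hat v^t-v(\sigma^t)\to0$, but allows some estimates to stay wrong forever.

### 4.1. Accuracy and variation of *Q*-learning

We use $L^2$ martingale convergence, Doob's maximal inequality, and Lévy's extension of the Borel–Cantelli lemmas [Williams, 1991]. The last states that, for events $E_t\in\mathcal F_{t+1}$, almost surely

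$$\sum_{t\le T}I\{E_t\}=(1+o(1))\sum_{t\le T}\Pr(E_t\mid\mathcal F_t)+O(1).\tag{4.1}$$

In almost sure statements, implied constants may depend on the sample path.

LEMMA 4.1. *Let $u_k=(1-\mu_k)u_{k-1}+\xi_k$ with $\mu_k\in[0,1]$, and let $\Xi_k=\sum_{l=1}^k\xi_l$. Then $|u_k|\le|u_0|+2\sup_l|\Xi_l|$. If $\sum_k\mu_k=\infty$ and $\Xi_k$ converges, then $u_k\to0$.*

*Proof.* We have $u_k-\Xi_k=(1-\mu_k)(u_{k-1}-\Xi_{k-1})+\mu_k(-\Xi_{k-1})$. Thus $u_k-\Xi_k$ is a convex combination of $u_0$ and the $-\Xi_l$. If $\sum\mu_k=\infty$, the weight of each fixed term tends to zero. □

LEMMA 4.2. *Almost surely, $U^t$ is bounded, and each entry visited infinitely often has error $o(1/\log k)$ after $k$ visits. If refreshes are dyadic or $\rho_\alpha<\rho_\lambda$, then (A3) holds almost surely.*

*Proof.* Fix an entry. Let $e_k$ be the noise at its $k$th visit, or zero if there is none. These are martingale differences with bounded variance. The error of $Q$ satisfies $E_k=(1-\lambda_k)E_{k-1}+\lambda_ke_k$.

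The sequence $u_k=E_k\log(k+2)$ obeys the recursion of Lemma 4.1 with
$$\xi_k=\lambda_ke_k\log(k+2),\qquad\mu_k=\lambda_k-O\big(1/(k\log k)\big).$$
Eventually $\mu_k\in[\lambda_k/2,1]$, and $\sum\xi_k$ converges because $\rho_\lambda>1/2$. Hence $u_k\to0$. The same rate holds for $U$, since the count at the latest refresh is at least half the current count.

With dyadic refreshes, the entry changes $O(\log T)$ times by round $T$, by amounts tending to zero. Its variation is therefore $o(\log T)$, which is $o(\tau_T)$. With immediate refreshes, the variation is at most $\sum_{k\le T}\lambda_k(|E_{k-1}|+|e_k|)$. Martingale convergence, applied to the centred $|e_k|$, makes this $O(\sum_{k\le T}\lambda_k)$. This is $o(\tau_T)$ if $\rho_\alpha<\rho_\lambda$. □

### 4.2. Exploration rules

We consider three rules.

- **(a) Reduced schedule.** The $\varepsilon^t_i$ are deterministic, tend to zero, and satisfy $\varepsilon^t_i\ge c\,\alpha_t^{1/\max(J_i-1,1)}$ for some $c>0$.
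- **(b) Joint schedule.** The $\varepsilon^t_i$ are deterministic, tend to zero, and satisfy $\sum_t\prod_{j\in N_\gamma}\varepsilon^t_j=\infty$ for every table.
- **(c) Count rule.** All $p_i>0$. Each agent chooses a sequence $\psi_i(k)\in[0,1/2]$ with $\psi_i(k)\to0$ and $\sum_k\psi_i(k)=\infty$. For $t\ge2$ she sets
$$\varepsilon^t_i=\max_{\gamma:\,i\in N_\gamma}\psi_i\big(\#^{t-1}_\gamma(a^{t-1}_\gamma)\big).$$

Rule (b) includes the schedule $t^{-1/J_i}$ of Chapman et al. Rule (c) needs no agreed schedule. It does require an agent to see the actions in every scope containing her. This is automatic in standard and hypergraphical form, and means seeing neighbours of neighbours in graphical form.

LEMMA 4.3. *Under each rule, (A1) and (A2) hold almost surely. Under (b) or (c), every entry is almost surely visited infinitely often.*

*Proof.* By Lemma 4.2, (A2) holds if every entry either is visited infinitely often or has $w^t_\gamma(b)\to0$. Under (b), all entries are visited infinitely often by (3.2) and (4.1). The same argument covers tables with a one-agent scope under (a).

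For any other table under (a), fix an entry $b$ and an agent $k\in N_\gamma$ other than the owner. Since $J_j\ge|N_\gamma|$ for all $j\in N_\gamma$, (3.2) gives
$$\Pr(a^t_\gamma=b\mid\mathcal F_t)\ge(c_0c)^{|N_\gamma|-1}\alpha_t\pi^t_k(b_k).$$
If $\sum_t\alpha_t\pi^t_k(b_k)=\infty$, then $b$ is visited infinitely often by (4.1). Otherwise martingale convergence gives $\sum_t\alpha_tI\{a^t_k=b_k\}<\infty$. Lemma 4.1 then gives $\sigma^t_k(b_k)\to0$, and so $w^t_\gamma(b)\to0$.

Under (c), each pair consisting of an entry and a visit count occurs at most once. This gives (A1), and also
$$\sum_{t\le T}\varepsilon^t_i=O\Big(1+\sum_{k\le T}\psi_i(k)\Big).\tag{4.2}$$
Some entry $b$ of each table is visited infinitely often. Let $b'$ differ from $b$ only for agent $j$. In the round after the $k$th visit to $b$, entry $b'$ has conditional probability at least $c_0\psi_j(k)\prod_{l\ne j}(p_l/2)$. By (4.1), $b'$ is visited infinitely often. Changing one coordinate at a time reaches every entry. □

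## 5. The exploration exponent of *Q*-learning fictitious play

### 5.1. Review of generalised weakened fictitious play

Consider a sequence of profiles with
$$\sigma^{t+1}=(1-\alpha_t)\sigma^t+\alpha_t(\bar a^t+M^t).$$
It is a *generalised weakened fictitious play* (GWFP) if each $\bar a^t_i$ is a $\delta_t$-best response to $\sigma^t_{-i}$ with $\delta_t\to0$, and, for every $C>0$,
$$\sup\Big\{\Big|\sum_{s=t}^u\alpha_sM^s\Big|:\ \sum_{s=t}^u\alpha_s\le C\Big\}\to0\quad\text{as }t\to\infty.\tag{5.1}$$
Leslie and Collins [2006] prove that every GWFP converges to the set of Nash equilibria in potential games, two-player zero-sum games and generic $2\times m$ games. Its limit set is connected.

### 5.2. Convergence under reduced exploration

LEMMA 5.1. *Almost surely on the event that (A1) and (A2) hold, $\sigma^t$ is a GWFP.*

*Proof.* Let $\bar a^t_i$ be uniform on the greedy actions. By (A2) it is a $\delta_t$-best response with $\delta_t\to0$. Since $\pi^t_i=p_ia^{t-1}_i+(1-p_i)\bar a^t_i+O(\varepsilon^t_i)$, the perturbation $M^t=a^t-\bar a^t$ satisfies
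$$(1-p_i)M^t_i=(a^t_i-\pi^t_i)-p_i(a^t_i-a^{t-1}_i)+O(\varepsilon^t_i).$$
The first term satisfies (5.1) by martingale convergence. The second contributes $O(\alpha_t)$ by summation by parts. The third satisfies (5.1) by (A1). □

Lemmas 4.3 and 5.1 together give the following.

THEOREM 5.2. *Under any of rules (a)–(c), the beliefs are almost surely a GWFP. They therefore converge to a connected set of Nash equilibria in potential games, two-player zero-sum games and generic $2\times m$ games.*

### 5.3. Failure below the threshold

We now show that, with less exploration, wrong estimates at unvisited entries can sustain a cycle that never visits them.

THEOREM 5.3. *For each $n\ge2$ there is an $n$-agent identical-interest game such that the following holds in it and in all sufficiently close games. Suppose the unmodified algorithm runs in standard normal form, with independent standard normal noise and a common deterministic schedule $\varepsilon^t>0$ satisfying $\sum_t(\varepsilon^t)^{n-1}<\infty$. Then, from any initial condition, with positive probability no limit point of $\sigma^t$ is a Nash equilibrium.*

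*Proof.* First let $n\ge3$ and $m=n^2$. Each agent has an action called *rest*. There are also *pulses* $k\in\mathbb Z_m$, with pulse $k$ belonging to agent $k\bmod n$. Write $x_k$ for the probability of pulse $k$, and set
$$P=\sum_k(x_kx_{k+1}-\beta x_k),\qquad\eta=\beta^{m+1},\qquad B=\beta^{-n(n-2)/2},\qquad B'=\beta^{-m(n-2)-1}.$$
Here $\beta>0$ is sufficiently small in terms of $n$, and implied constants in this proof depend only on $n$. Take any game with $|r_i(a)-P(a)|\le\eta/2$ for all $i,a$.

A *run* is a joint action made of pulses $k,k+1,\dots,k+n-1$. Call the tables *misleading* if:

- at each run, $Q_i-P\in[-2B,-B]$ for the owner $i$ of its last pulse;
- at each run, $Q_i-P\in[-2B',-B']$ for the owner $i$ of its first pulse;
- $|Q_i-P|\le\eta$ at all other entries, which we call *ordinary*.

With misleading tables and beliefs $x$, the score of pulse $j$ exceeds that of rest by
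$$D_j=x_{j-1}\Big(1-B_j\prod_{l=2}^{n-1}x_{j-l}\Big)+x_{j+1}\Big(1-B'_j\prod_{l=2}^{n-1}x_{j+l}\Big)-\beta+\eta_j,\tag{5.2}$$
where $B_j\in[B,2B]$, $B'_j\in[B',2B']$ and $|\eta_j|\le2\eta$. Let $\Omega_k$ be the set of beliefs with
$$x_{k-2}\le\beta/2,\qquad\tfrac18(\beta/8)^{l-1}\le x_{k-l}\le(8\beta)^{l-1}\quad(1\le l\le m).$$

*Step 1: an event of positive probability.* The fully mixed profile with $x_{-l}=\beta^{l-1}/4$ for $1\le l\le m$ is interior to $\Omega_0$. By Lemma 4.1, independent draws from this profile drive the beliefs to it. So, for any $K$, some finite action sequence contains each joint action at least $K$ times and ends with $\sigma^{t_0}\in\Omega_0$.

Along this sequence, $Q^{t_0}$ is a surjective affine function of the noise. By (3.2), the probability of playing the sequence is bounded below whatever the noise. Hence, with positive probability, the sequence is played, $Q^{t_0}$ is misleading, and its ordinary entries are within $\eta/4$ of the true rewards.

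Let $I_t$ indicate that someone explores in round $t$. Define $Z^{t_0}=0$ and $Z^{t+1}=(1-\alpha_t)Z^t+\alpha_tI_t$. For large $K$ we have $\alpha_{t_0}\le1/4$, and with conditional probability at least $1/2$ the following hold from $t_0$ onwards:

(i) at most $n-2$ agents explore in any round;

(ii) $Z^t\le\eta$;

(iii) for each entry, all partial sums of $\lambda_ke_k$ over its subsequent visits are at most $\eta/8$ in absolute value.

Indeed, (i) fails with probability at most $n\sum_{t\ge t_0}(\varepsilon^t)^{n-1}$. Lemma 4.1 bounds $Z^t$ by
$$n\sup_{s\ge t_0}\varepsilon^s+2\sup_u\Big|\sum_{s=t_0}^u\alpha_s(I_s-\mathbb EI_s)\Big|.$$
The maximal inequality now gives (ii), and it also gives (iii).

Work on this event. By (iii) and Lemma 4.1, ordinary entries stay within $\eta/2$ of $r$, and so within $\eta$ of $P$. By (i), no run is played in a round in which at most one pulse is greedy. The tables therefore remain misleading as long as at most one pulse is greedy in each round.

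*Step 2: only one pulse is greedy.* Suppose that $\sigma^s\in\Omega_k$ and $Q^s$ is misleading. Put $\theta_t=\prod_{u=s}^{t-1}(1-\alpha_u)$, and let $s'$ be the first $t$ with $\theta_tx^s_{k-1}\le\beta/3$. Then $\theta_{s'}x^s_{k-1}\ge\beta/4$ and $\beta/4\le\theta_{s'}\le3\beta$.

We show by induction that no pulse other than $k$ is greedy during $[s,s']$. If this holds before $t$, then (ii) gives
$$\theta_tx^s_j\le x^t_j\le\theta_tx^s_j+\eta\qquad(j\ne k).\tag{5.3}$$
The lower bound also holds for $j=k$. Consequently
$$x^t_{k-l}\asymp\theta_t\beta^{l-1}\quad(1\le l<m),\qquad x^t_j\gtrsim\beta^m\quad\text{for all }j.\tag{5.4}$$

Thus $B'\prod_{l=2}^{n-1}x_{j+l}\gtrsim\beta^{-1}$, and the second term of (5.2) is nonpositive for every $j$. If $j\notin\{k,k+1\}$, then $x_{j-1}\le\beta/2+\eta$, so $D_j<0$. If $j=k+1$, then
$$B\prod_{l=1}^{n-2}x_{k-l}\gtrsim B\beta^{(n-1)(n-2)/2}=\beta^{-(n-2)/2}.$$
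The first term of (5.2) is then nonpositive too, and $D_{k+1}<0$. This completes the induction.

*Step 3: the cycle advances.* By (5.4),
$$B\prod_{l=2}^{n-1}x_{k-l}\asymp(\theta_t\beta^{-1/2})^{n-2},\qquad B'\prod_{l=1}^{n-1}x_{k+l}\lesssim B'\beta^{(n-1)(m-n)}=\beta^{n-1}.$$
Let $t_1$ be the first time with $\theta_t\le\beta^{2/3}$, and $t_2$ the first with $\theta_tx^s_{k-1}<3\beta/2$. Then $t_1<t_2\le s'$, and on $[t_1,t_2)$
$$D_k\ge\tfrac32\beta\big(1-O(\beta^{1/6})\big)-\beta-O(\beta^2)>0.$$
On this interval the owner of $k$ plays it unless she explores. Hence
$$1-x^{t_2}_k\le\theta_{t_2}/\theta_{t_1}+\eta\le16\beta^{1/3}+\eta\le1/4.$$
Since $\theta_{s'}/\theta_{t_2}\ge1/6$, we obtain $x^{s'}_k\ge1/8$. By (5.3), $x^{s'}_{k-1}\le\beta/2$, and $x^{s'}_j/x^s_j\in[\beta/8,8\beta]$ for $j\ne k$. Thus $\sigma^{s'}\in\Omega_{k+1}$, and Steps 2 and 3 repeat forever.

Throughout $[s,s']$, (5.4) gives $x_{k-4}\gtrsim\beta^4$ and $x_{k-3}+x_{k-5}=O(\beta^2)$. The true reward of pulse $k-4$ is therefore at least $\beta/2$ below that of rest. Its owner gains at least a constant times $\beta^5$ by moving its weight to rest. So no limit point is an equilibrium.

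For $n=2$, take $P=a_1+a_2$ on $\{0,1\}^2$ and $\eta=1/2$. Apply Step 1 with $Q_i(a)<-1$ whenever $a_i=1$, all other entries ordinary, and no condition on beliefs. Nobody explores again, so $(0,0)$ is played forever, although action $1$ is strictly dominant. □

COROLLARY 5.4. *Let $n\ge2$, $\rho_\alpha=1$ and $\varepsilon^t_i=ct^{-\rho}$, with $0<c\le1/2$ and $\rho>0$. The unmodified algorithm converges almost surely to the equilibrium set in all $n$-agent potential games with unknown noisy rewards if and only if $\rho\le1/(n-1)$.*

## 6. Convergence to pure equilibria

Throughout this section all $p_i>0$. We first study a magnified model of play near a mixed equilibrium. We then treat regular games, and finally all potential games.

### 6.1. A local model of a mixed equilibrium

Fix a regular equilibrium $x$ that is not pure, with $S,Y,H$ as in Section 3.1. For $a\in S$ and $y\in Y$, put
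$$d(a)=a-x,\qquad g(a)=Hd(a),\qquad V(y)=\tfrac12\langle y,H^{-1}y\rangle,\qquad G(y)=\max_{a\in S}\langle y,d(a)\rangle.$$
Each $g(a)$ is nonzero, because $x$ is not pure and $H$ is invertible. A nonzero block $y_i$ is nonconstant on $S_i$, so its maximum there exceeds its mean under $x_i$. By compactness, $G(y)\ge2c_1|y|$ for some $c_1>0$.

The quadratic $V$ measures the local potential. We replace it by a Lipschitz function of the same sign, so that a disturbance costs at most a constant times its size.

LEMMA 6.1. *There are $K,\delta_0>0$ and a Lipschitz function $W$ on $Y$, positively homogeneous of degree one and of the same sign as $V$, such that*
$$W(y+g(a)+\zeta)\ge W(y)+1$$
*whenever $|y|\ge K$, $\langle y,d(a)\rangle\ge c_1|y|$ and $|\zeta|\le\delta_0$.*

*Proof.* Choose $\omega>0$ with $\omega\max_a|g(a)|\le c_1/2$. Put $F=V^2+\omega^2|y|^4$ and $W_0=VF^{-1/4}$, with $W_0(0)=0$. This function is homogeneous of degree one and smooth away from zero. Its gradient is therefore bounded, and its Hessian is $O(1/|y|)$.

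The derivative of $V$ in direction $g(a)$ is $\langle y,d(a)\rangle$. That of $W_0$ is therefore
$$F^{-5/4}\Big[\big(\tfrac12V^2+\omega^2|y|^4\big)\langle y,d(a)\rangle-\omega^2V|y|^2\langle y,g(a)\rangle\Big].$$
We have $\tfrac12V^2+\omega^2|y|^4\ge F/2\ge\omega|V||y|^2$. When $\langle y,d(a)\rangle\ge c_1|y|$, the derivative is thus at least $c_1|y|F^{-1/4}/4$. Since $F=O(|y|^4)$, this is at least a constant $c_2>0$.

By Taylor's theorem, the increment of $W_0$ is at least $c_2/2$ for large $K$ and small $\delta_0$. Take $W=2W_0/c_2$. □

A *δ-walk* is a process $(y^s,\tilde a^{s-1})_{s\ge0}$ in $Y\times S$, adapted to a filtration $(\mathcal G_s)$, with the following properties.

- At step $s$ the agents toss their stay/revise coins. These are independent of $\mathcal G_s$ and are $\mathcal G_{s+1}$-measurable.
- On stay, $\tilde a^s_i=\tilde a^{s-1}_i$. On revise, $\tilde a^s_i$ maximises $y^s_i$ over $S_i$.
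- $|y^{s+1}-y^s-g(\tilde a^s)|\le\delta$.

Every outcome of one step's coins has probability at least $q=\prod_i\min(p_i,1-p_i)>0$.

LEMMA 6.2. *There is $\delta\in(0,\delta_0]$ with the following property. For all $\varrho,\Lambda>0$ there is $L_0$ such that any δ-walk with $|y^s|\le\varrho$ reaches $\{W\ge\Lambda\}$ within $L_0$ further steps with conditional probability at least $q^{L_0}$.*

*Proof.* Choose $\delta$ so small that, for every $a\in S$ and $|y-g(a)|\le2\delta$:

- every maximiser of $y_i$ on $S_i$ also maximises $g_i(a)$ there;
- $W(y)\ge W(g(a))/2$ if $V(g(a))>0$.

It suffices to prescribe coin outcomes, as a function of the past, that force $W\ge\Lambda$ in a bounded number of steps. Let $a$ be the current action. Prescribe $k\ge\varrho/\delta$ steps in which everyone stays. The resulting state satisfies $|y/k-g(a)|\le2\delta$. If $V(g(a))>0$, then $W(y)\ge kW(g(a))/2$, and a large $k$ finishes the construction.

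Otherwise $\langle g(a),d(a)\rangle=2V(g(a))\le0<G(g(a))$. So some $a_i$ does not maximise $g_i(a)$ on $S_i$. Prescribe one step in which only $i$ revises, and let $a'$ be the new action. By (3.1),
$$V(g(a'))-V(g(a))=\langle g(a),a'-a\rangle>0.$$
Now repeat from $a'$, enlarging $\varrho$ by the greatest distance that can have been travelled. No action recurs, so the construction ends within $|S|$ stages. Its length is bounded in terms of $\varrho$ and $\Lambda$. □

Fix this $\delta$.

LEMMA 6.3. *There is $L$ such that every δ-walk satisfies $\mathbb E[W(y^L)-W(y^0)\mid\mathcal G_0]\ge L/2$.*

*Proof.* Let $C_1$ bound the step lengths, let $C_2$ be a Lipschitz constant of $W$, and put $p=\max_ip_i$. Let $\ell_s$ be the least $\ell\le s$ such that every agent revises at least once in steps $s-\ell,\dots,s$, or $\infty$ if there is none.

Each $\tilde a^s_i$ maximises a vector within $C_1\ell_s$ of $y^s_i$. Hence $\langle y^s,d(\tilde a^s)\rangle\ge2c_1|y^s|-2nC_1\ell_s$. By Lemma 6.1 there is $K_1$ such that
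$$|y^s|\ge K_1(1+\ell_s)\quad\Longrightarrow\quad W(y^{s+1})\ge W(y^s)+1.\tag{6.1}$$

Suppose $W(y^s)\ge\Lambda$ at a stopping time $s$. Consider the event that everyone revises at step $s$ and that $C_2K_1(1+\ell_{s+u})\le\Lambda+u$ for all $u\ge0$. For large $\Lambda$, its conditional probability is at least
$$q\Big(1-\sum_{u\ge0}np^{(\Lambda+u)/(C_2K_1)-1}\Big)\ge q/2.$$
On this event, (6.1) and $W(y)\le C_2|y|$ give $W(y^{s+u})\ge\Lambda+u$ for all $u$, by induction.

Given $\varrho$, take such a $\Lambda>C_2\varrho$ and apply Lemma 6.2. After each visit to the ball $\{|y|\le\varrho\}$, the walk leaves it for good within $L_0$ steps with conditional probability at least $q^{L_0+1}/2$. The expected total number of visits is therefore at most a constant $C(\varrho)$, uniformly over δ-walks and initial states.

Fix an integer $k$ and set $\varrho=K_1(1+k)$. The premise of (6.1) can fail only if $s<k$, or $\ell_s>k$, or $|y^s|\le\varrho$. For $s\ge k$, the second event has probability at most $np^k$. Any step lowers $W$ by at most $C_1C_2$. The expected gain over $L$ steps is thus at least
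$$L-(1+C_1C_2)\big(k+Lnp^k+C(\varrho)\big).$$
Choose $k$ large, and then $L$ large. □

### 6.2. Regular potential games

The next theorem does not depend on how the decision tables are produced.

THEOREM 6.4. *In a regular potential game, let the agents follow Definition 3.2 with all $p_i>0$ and arbitrary $\mathcal F_t$-measurable tables $U^t$. Almost surely on the event that (A1)–(A3) hold, $\sigma^t$ converges to a strict pure equilibrium $a^*$, each $a^*_i$ is eventually the only greedy action, and*
$$\#\{t\le T:a^t\ne a^*\}=O\Big(1+\sum_{t\le T}\sum_i\varepsilon^t_i\Big).\tag{6.2}$$

*Proof.* By Lemma 5.1 the limit set is a connected set of equilibria, and hence a single point. Fix one of the finitely many equilibria $x$ that are not pure. Let $\mathcal B$ be the event that (A1)–(A3) hold and $\sigma^t\to x$. We show that $\Pr(\mathcal B)=0$.

*Step 1: linearisation.* Put $z^t=\Pi\hat v^t$ and $\Delta_t=|U^{t+1}-U^t|$. On $\mathcal B$ we have $\hat v^t\to v(x)$, and so $z^t\to0$. By regularity, the greedy actions of $i$ are eventually exactly the maximisers of $z^t_i$ on $S_i$. Also $z^{t+1}-z^t=O(\alpha_t+\Delta_t)$. We claim that
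$$z^{t+1}-z^t=\alpha_tg(a^t)+o(\alpha_t)+O(\Delta_t)\qquad\text{when }a^t\in S.\tag{6.3}$$

The increment of $\Pi v(\sigma^t)$ is $\alpha_tg(a^t)+o(\alpha_t)$. The remainder $z^t-\Pi v(\sigma^t)$ is linear in the errors $w^t(U^t-r)$ of the entries. Each of these changes by $(w^{t+1}-w^t)(U^t-r)+O(\Delta_t)$.

If $w^t$ has a positive limit, then $U^t-r\to0$ by (A2), and the product is $o(\alpha_t)$. Otherwise $w^t$ has a factor $\sigma^t_j(b_j)\to0$ with $b_j\notin S_j$. Since $a^t\in S$, this factor is multiplied by $1-\alpha_t$, and so $w^{t+1}-w^t=o(\alpha_t)$. This proves (6.3).

*Step 2: comparison with δ-walks.* Divide time into blocks $[t,t+L)$, with $t$ a positive multiple of the $L$ of Lemma 6.3. For each block, define a δ-walk on the whole probability space as follows. Use $\mathcal G_s=\mathcal F_{t+s}$ and the actual coins of round $t+s$. Start from $y^0=z^t/\alpha_t$. Take $\tilde a^{-1}=a^{t-1}$ if this lies in $S$, and a fixed element of $S$ otherwise. At step $s$, set
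$$\tilde a^s=a^{t+s},\qquad y^{s+1}=z^{t+s+1}/\alpha_t$$
if these values are permitted for a δ-walk. If they are not, take the permitted step with zero error and a fixed tie-breaking order.

The gain $X_t=W(y^L)-W(y^0)$ is uniformly bounded and $\mathcal F_{t+L}$-measurable, and $\mathbb E[X_t\mid\mathcal F_t]\ge L/2$. Martingale convergence gives, almost surely,
$$\sum_{t<T,\ L\mid t}\alpha_tX_t\ge\tau_T/2-O(1).\tag{6.4}$$

*Step 3: the comparison rarely fails.* Work on $\mathcal B$. Call a block *clean* if $a^{t-1}\in S$, nobody explores in it, and $\sum_{s=t}^{t+L-1}\Delta_s\le\delta'\alpha_t$. Take $\delta'>0$ small. By Step 1 and $\alpha_{t+L}/\alpha_t\to1$, the walk copies the true process throughout every sufficiently late clean block. By homogeneity, in such a block
$$W(z^{t+L})-W(z^t)=\alpha_tX_t.$$
In any block the two sides differ by $O(\alpha_t+\sum_{s=t}^{t+L-1}\Delta_s)$, because $W$ is Lipschitz.

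The sum of $\alpha_t$ over unclean blocks before $T$ is $o(\tau_T)$. We check the three conditions in turn.

- Let $\chi_t\to0$ be the total belief weight on actions outside the $S_i$. Then $\alpha_tI\{a^t\notin S\}\le\chi_{t+1}-\chi_t+\alpha_t\chi_t$, and these terms sum to $o(\tau_T)$.
- The $\alpha$-weighted number of explorations is $o(\tau_T)$, by (A1) and martingale convergence.
- Blocks violating the third condition have total weight at most $\sum_{s<T+L}\Delta_s/\delta'$, which is $o(\tau_T)$ by (A3).

Together with (6.4) and (A3), this gives $W(z^T)\ge(1/2-o(1))\tau_T\to\infty$ along multiples of $L$. That contradicts $z^T\to0$, so $\Pr(\mathcal B)=0$.

*Step 4: counting the remaining rounds.* The limit is therefore a pure equilibrium $a^*$, which is strict by regularity. Since $\hat v^t\to v(a^*)$, eventually $a^*_i$ is the only greedy action. From then on,
$$\Pr(a^t_i\ne a^*_i\mid\mathcal F_t)\le\varepsilon^t_i+p_iI\{a^{t-1}_i\ne a^*_i\}.$$
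Apply (4.1) for each of the finitely many possible values of $a^*$. Since $p_i<1$, rearranging gives (6.2). □

COROLLARY 6.5. *In a regular potential game with all $p_i>0$, the conclusions of Theorem 6.4 hold almost surely under each of rules (a)–(c), provided refreshes are dyadic or $\rho_\alpha<\rho_\lambda$. With known rewards and no exploration, FP with inertia almost surely plays one strict equilibrium from some round onwards, whatever the initial condition.*

*Proof.* The first claim follows from Lemmas 4.2 and 4.3. For the second, take $U^t=r$ and $\varepsilon^t_i=0$. □

### 6.3. All potential games

Random bonuses make any potential game regular.

LEMMA 6.6. *For any potential game and Lebesgue-almost every $h\in\prod_i\mathbb R^{A_i}$, the potential game with rewards $r_i(a)+h_i(a_i)$ is regular.*

*Proof.* Fix a support $S$. An equilibrium with this support solves $\Pi v(x)=-\Pi h$ in the relative interior of the corresponding face. By Sard's theorem, $-\Pi h$ is a regular value for almost every choice of the coordinates of $h$ in the $S_i$. Then $H$ is invertible at every solution, and the solutions are countable.

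At each solution, an action $a_i\notin S_i$ ties with those in $S_i$ for only one value of $h_i(a_i)$. The exceptional set is semialgebraic, hence measurable, so it is null by Fubini's theorem. There are finitely many supports. □

A fixed bonus may create equilibria that the true game lacks. Each agent therefore shrinks hers whenever she has evidence that it matters.

Before play, agent $i$ draws $h_i$ uniformly from $[0,1]^{A_i}$, independently of the others, and sets $\kappa^1_i=1$. Her greedy actions are now the maximisers of $\hat v^t_i+\kappa^t_ih_i$. Let $k^t_i$ be the least visit count before round $t$ among the entries of her tables. Let $\phi^t_i=\sum_j(1-\max_{a_j}\sigma^t_j(a_j))$, summed over the other agents in her scopes. Define her *sacrifice* and *margin* by
$$s^t_i=\max_{a_i}\hat v^t_i(a_i)-\min_{a_i\text{ greedy}}\hat v^t_i(a_i),\qquad m^t_i=\frac1{\log(2+k^t_i)}+\sqrt{\phi^t_i}.$$
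She halves $\kappa_i$ after round $t$ if $s^t_i>m^t_i$. We call this the *shrinking bonus rule*. It uses only her own observations.

THEOREM 6.7. *Consider any potential game with unknown noisy rewards. Suppose that all $p_i>0$, exploration follows (b) or (c), and the agents use the shrinking bonus rule. Suppose also that refreshes are dyadic or $\rho_\alpha<\rho_\lambda$. Then almost surely $\sigma^t$ converges to a pure Nash equilibrium $a^*$ of the true game, and (6.2) holds.*

*Proof.* Lemmas 4.2 and 4.3 do not depend on which actions are greedy. Hence $k^t_i\to\infty$, and the errors in agent $i$'s tables are $o(m^t_i)$.

Suppose agent $i$ halves infinitely often. Along the halving rounds, $m^t_i<s^t_i\le\kappa^t_i\to0$, and so $\phi^t_i\le(m^t_i)^2=o(m^t_i)$. Replace her beliefs by a nearest pure profile, and her estimates by the true rewards. This gives $s^t_i=D^t+o(m^t_i)$, where $D^t$ is a difference of two values of $r_i$ on $A$. There are finitely many such differences and $D^t\to0$, so eventually $D^t=0$. Then $s^t_i=o(m^t_i)$, contradicting $s^t_i>m^t_i$. Thus $\kappa^t$ is eventually constant.

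By Lemma 6.6, for almost every $h$ the games $r_i+\kappa_ih_i$ are regular for all of the countably many $\kappa\in\{1,\frac12,\frac14,\dots\}^n$. Condition on such an $h$. Regard $\kappa^t_ih_i$ as an extra decision table with scope $\{i\}$. On the event that $\kappa^t$ ends at a given $\kappa$, (A1)–(A3) hold for the corresponding regular game. Theorem 6.4 gives a pure limit $a^*$ that is eventually the only greedy profile and satisfies (6.2).

Finally, $m^t_i\to0$ and $s^t_i\to\max_{a_i}r_i(a_i,a^*_{-i})-r_i(a^*)$. Since halving stops, this last limit is zero for every $i$. So $a^*$ is an equilibrium of the true game. □

COROLLARY 6.8. *Let $f(T)\to\infty$. In Theorem 6.7, either rule (b) or rule (c) can be chosen, independently of the game, so that almost surely*
$$\#\{t\le T:a^t\ne a^*\}=o(f(T)).$$

*Proof.* Choose integers $t_1<t_2<\cdots$ with $\#\{l:t_l\le T\}=o(f(T))$. Put $\psi(t_l)=1/(2\log(l+2))$, and $\psi=0$ elsewhere. Use $\varepsilon^t_i=\psi(t)$ in (b), or $\psi_i=\psi$ in (c). Then apply (6.2) and (4.2). □

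Rule (b) gives this bound in all three representations with no extra observations. The simple choice $\psi_i(k)=1/(2k)$ in (c) gives $O(\log T)$ for any number of agents. A change of measure, as in Lai and Robbins [1985], shows that the corollary cannot be improved.

PROPOSITION 6.9. *With independent standard normal noise, no learning rule almost surely plays a pure equilibrium in all but finitely many rounds of every potential game.*

*Proof.* On $\{0,1\}^n$, take the common rewards $r(a)=\sum_ia_i$ and $r'=2n-r$. They agree at $\mathbf 1=(1,\dots,1)$, which is the only equilibrium of $r$ and is not an equilibrium of $r'$.

If the rule succeeds for $r$, then for some $T$ the event $\{a^t=\mathbf 1\text{ for all }t>T\}$ has positive probability under $r$. On this event, the likelihood ratio of $r'$ to $r$ is positive and constant after round $T$. So the event also has positive probability under $r'$, where the rule fails. □

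## 7. Conclusions

Under the usual empirical frequencies, the exact exploration exponent of *Q*-learning fictitious play is $1/(J-1)$. With inertia and slowly varying estimates, the process converges to a strict pure equilibrium in regular potential games. With shrinking bonuses it reaches a pure equilibrium in every potential game, and the number of other rounds can grow arbitrarily slowly.

Three questions remain. We give no bound on the random time at which the greedy actions settle. For $\rho_\alpha<1$, our results place the critical exponent of the unmodified algorithm only between $\max\{1/n,\rho_\alpha/(n-1)\}$ and $1/(n-1)$. Finally, we do not know whether dyadic refreshes can be dropped from Corollary 6.5 when $\rho_\lambda\le\rho_\alpha$.
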